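# A SHORT PROOF OF THE DUALITY THEOREM FOR CONVEX ∞-HORIZON PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Evers [2] studied discounted infinite horizon programs in which each period is described by a closed convex set with free disposal. His main theorem assumes that the program and its dual each have a bounded feasible solution with uniform slack. It concludes that both optima are attained, that their values agree, and that optimal pairs are characterized by complementary slackness and a transversality condition. This paper proves the whole theorem under the same assumptions, using only finite dimensional separation and the Bolzano–Weierstrass theorem. The program is cut off at a finite horizon, and nearly optimal quantities and prices are each compared with the given slack solution of the opposite program. The sum of the two comparisons is an inequality from which one passage to the limit yields both optimal solutions and the equality of their values.

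## 1. The Primal Program

The model of Sections 1 and 2 is that of [2]. Its data are a discount factor $\pi\in\,]0,1[$, an initial stock $y_0\in R^m_+$, and sets $E_1,E_2,\dots$ with these properties:

**A1:** $E_t\subset R\times R^m_+\times R^m_+$.

**A2:** If $(\mu,x,y)\in E_t$, $\bar\mu\le\mu$, $\bar x\ge x$ and $0\le\bar y\le y$, then $(\bar\mu,\bar x,\bar y)\in E_t$.

**A3:** $E_t$ is convex.

**A4:** $E_t$ is closed.

The entries of a triple stand for utility, inputs and outputs. Symbols are collected after the references.

**Definitions (1-D1 to 3):**

**D1:** A sequence $p=\{(\mu_t,x_t,y_t)\}$ is *P-feasible* if
$$(\mu_t,x_t,y_t)\in E_t,\qquad x_t\le y_{t-1}$$
for all $t\ge1$. It is *feasible up to $h$* if it is defined, and satisfies these conditions, for $1\le t\le h$. Its value over $h$ periods is
$$U_h(p):=\sum_{t=1}^h\pi^t\mu_t .$$

**D2:** A P-feasible $p$ is *optimal* if there are no P-feasible $\bar p$ and $\epsilon>0$ with $U_h(\bar p)\ge U_h(p)+\epsilon$ for all large $h$ (cf. Halkin [7]). Convergence of $U_h(p)$ is not presupposed.

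**D3:** A P-feasible $p$ is *regular* if it is a bounded sequence and there is a $\delta>0$ with $x_t\le y_{t-1}-\delta e$ for all $t\ge1$. Here $e=(1,\dots,1)$.

## 2. The Dual Program

**Definitions (2-D1 to 4):**

**D1:** The dual set of period $t$ is
$$D_t:=\{(\nu,u,v)\in R\times R^m\times R^m_+\mid \mu-u'x+\pi v'y\le\nu\ \text{ for all }(\mu,x,y)\in E_t\}.$$

**D2:** A sequence $d=(v_0,\{(\nu_t,u_t,v_t)\})$ with $v_0\in R^m_+$ is *D-feasible* if
$$(\nu_t,u_t,v_t)\in D_t,\qquad u_t\le v_{t-1}$$
for all $t\ge1$. Feasibility up to $h$ is understood as in 1-D1. The value over $h$ periods, which is to be made small, is
$$W_h(d):=\pi v_0'y_0+\sum_{t=1}^h\pi^t\nu_t .$$

**D3:** A D-feasible $d$ is *optimal* if there are no D-feasible $\bar d$ and $\epsilon>0$ with $W_h(\bar d)\le W_h(d)-\epsilon$ for all large $h$.

**D4:** A D-feasible $d$ is *regular* if it is a bounded sequence and there is a $\delta>0$ with $u_t\le v_{t-1}-\delta e$ for all $t\ge1$.

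*Note:* The vector $v_0$ is a variable, so this is the dual free starting point problem of [2]. Each $D_t$ is an intersection of closed halfspaces and hence closed. If $E_t\ne\emptyset$, then $u\ge0$ on $D_t$, because A2 allows any component of $x$ to be raised without bound.

## 3. Value Losses

The identity of this section is a rearrangement of formula (3.4) of [2].

**Definition (3-D1):** For a pair $(p,d)$, both feasible up to $h$, put
$$k_t:=\pi^{t+1}v_t'y_t\quad(0\le t\le h),\qquad \lambda_t:=\pi^t(\nu_t-\mu_t)+k_{t-1}-k_t\quad(1\le t\le h),\tag{3.1}$$
and $L_h(p,d):=\lambda_1+\dots+\lambda_h$.

**Proposition (3-P1 and 2):**

**P1:** If $p$ and $d$ are feasible up to $h$, then all $k_t$ and $\lambda_t$ are non-negative, and
$$W_h(d)-U_h(p)=L_h(p,d)+k_h .\tag{3.2}$$

**P2:** A P-feasible $p$ and a D-feasible $d$ satisfy $W_h(d)-U_h(p)\to0$ if and only if
$$\begin{cases}u_t'x_t=v_{t-1}'y_{t-1}, & t\ge1,\\ \mu_t-u_t'x_t+\pi v_t'y_t=\nu_t, & t\ge1,\\ \pi^tv_t'y_t\to0 & \text{as }t\to\infty.\end{cases}\tag{3.3}$$

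**Proof:** Summing $\lambda_t$ over $t$ gives (3.2), and $k_t\ge0$ because $v_t,y_t\ge0$. Next,
$$\pi^{-t}\lambda_t=[\nu_t-\mu_t+u_t'x_t-\pi v_t'y_t]+[v_{t-1}'y_{t-1}-u_t'x_t].\tag{3.4}$$
The first bracket is non-negative by the definition of $D_t$. So is the second, since
$$u_t'x_t\le v_{t-1}'x_t\le v_{t-1}'y_{t-1}.\tag{3.5}$$
This proves P1. Consequently the right side of (3.2) tends to zero exactly when every bracket vanishes and $k_h\to0$, which is (3.3). ∎

*Economic interpretation:* $k_t$ is the present value of the stock left after period $t$. The loss $\lambda_t$ is what the plan $p$ gives up in period $t$ at the prices $d$, by falling short of the profit bound and by failing to carry the value of its stock forward.

## 4. Consequences of Regularity

From here through the proof of the theorem, we assume that regular solutions $\tilde p$ and $\tilde d$ exist, and we keep them fixed. Their components carry a tilde, and $\tilde y_0:=y_0$. Since they are bounded and $\pi<1$, the limits
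$$U(\tilde p):=\lim_h U_h(\tilde p),\qquad W(\tilde d):=\lim_h W_h(\tilde d)$$
exist and are finite.

Let $\delta>0$ be a slack common to both. Choose $\theta\in\,]0,1[$ so small that $\theta\tilde y_t\le\delta e$ and $\theta\tilde v_t\le\delta e$ for all $t\ge0$. As $\tilde x_t,\tilde u_t\ge0$, we have for all $t\ge1$
$$\tilde x_t\le(1-\theta)\tilde y_{t-1},\qquad \tilde u_t\le(1-\theta)\tilde v_{t-1},\qquad \tilde y_{t-1}\gg0,\qquad \tilde v_{t-1}\gg0.\tag{4.1}$$

**Proposition (4-P1 and 2):**

**P1:** Let $p$ and $d$ be feasible up to $h$, with $p=\tilde p$ or $d=\tilde d$. Then
$$\theta k_{t-1}\le\lambda_t,\qquad 1\le t\le h.$$

**P2:** For every P-feasible $p$ and D-feasible $d$, the limits $U(p):=\lim U_h(p)$ and $W(d):=\lim W_h(d)$ exist as extended real numbers. With $L:=\lim L_h\in[0,\infty]$,
$$U(p)=W(\tilde d)-L(p,\tilde d),\qquad W(d)=U(\tilde p)+L(\tilde p,d).\tag{4.2}$$

**Proof:** By (4.1), one of the two steps in (3.5) gains a factor $1-\theta$. The second bracket in (3.4) is therefore at least $\theta v_{t-1}'y_{t-1}$, which gives P1.

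For P2, consider either of the pairs $(p,\tilde d)$ and $(\tilde p,d)$. If $L=\infty$, then $L_h+k_h\to\infty$ because $k_h\ge0$. If $L<\infty$, then $0\le k_h\le\lambda_{h+1}/\theta\to0$. In both cases the right side of (3.2) tends to $L$, and (4.2) follows. ∎

## 5. Finite Horizon Programs

We need the ordinary multiplier rule (cf. Luenberger [8], Section 8.3), and recall its proof.

**Proposition (5-P1):** Let $X\subset R^n$ be convex, and let $f:R^n\to R$ and $g:R^n\to R^N$ be affine. Suppose that $g(\tilde z)\gg0$ for some $\tilde z\in X$, and that $\varphi:=\sup\{f(z)\mid z\in X,\ g(z)\ge0\}$ is finite. Then there is a $w\in R^N_+$ with $f(z)+w'g(z)\le\varphi$ for all $z\in X$.

**Proof:** The convex set $\{(f(z)-\varphi,g(z))\mid z\in X\}$ misses the open positive orthant. Separation gives a non-zero $(w_0,w)\ge0$ with $w_0(f-\varphi)+w'g\le0$ on $X$. Evaluating at $\tilde z$ excludes $w_0=0$, so we may divide by $w_0$. ∎

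**Proposition (5-P2):** For every $h\ge1$ there are $p^h$ and $d^h$, feasible up to $h$, such that
$$W_h(d^h)\le U_h(p^h)+1/h .\tag{5.1}$$

**Proof:** Let $\varphi_h$ be the supremum of $U_h(p)$ over all $p$ feasible up to $h$. It is finite, since $U_h(\tilde p)\le\varphi_h\le W_h(\tilde d)$ by 3-P1. Choose such a $p^h$ with $U_h(p^h)\ge\varphi_h-1/h$.

Apply 5-P1 with $X=E_1\times\dots\times E_h$, $f=U_h$ and $g=(y_{t-1}-x_t)_{t=1}^h$. By (4.1), the first $h$ triples of $\tilde p$ serve as $\tilde z$. Write the multiplier of $y_{t-1}-x_t$ as $\pi^tv_{t-1}$, and put $v_h:=0$. Collecting terms by period, we obtain
$$\pi v_0'y_0+\sum_{t=1}^h\pi^t(\mu_t-v_{t-1}'x_t+\pi v_t'y_t)\le\varphi_h\qquad\text{on }E_1\times\dots\times E_h.\tag{5.2}$$
For $1\le t\le h$ put
$$u_t:=v_{t-1},\qquad \nu_t:=\sup\{\mu-u_t'x+\pi v_t'y\mid(\mu,x,y)\in E_t\}.$$
The triples in (5.2) range independently over non-empty sets. Hence each $\nu_t$ is finite, and the supremum in (5.2) may be taken term by term. The resulting $d^h$ is feasible up to $h$ and satisfies $W_h(d^h)\le\varphi_h$. ∎

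## 6. Optimality

**Theorem (6-P1 to 3)** (Evers [2], Theorem 5-P14 to 16): *Assume A1 to A4, and let the primal and the dual program each have a regular solution. Then:*

**P1:** *The supremum of $U$ over the P-feasible solutions and the infimum of $W$ over the D-feasible solutions are finite and equal.*

**P2:** *Each program has an optimal solution.*

**P3:** *A P-feasible $p$ and a D-feasible $d$ are both optimal if and only if they satisfy (3.3).*

**Proof:** Take $p^h$ and $d^h$ from 5-P2. Write (3.2) for the two mixed pairs $(p^h,\tilde d)$ and $(\tilde p,d^h)$, drop the non-negative terms $k_h$, and add. By (5.1),
$$L_h(p^h,\tilde d)+L_h(\tilde p,d^h)\le W_h(\tilde d)-U_h(\tilde p)+1/h .\tag{6.1}$$

*(a) Bounds.* The right side of (6.1) converges, so it is at most a constant $C$. For both mixed pairs, every $\lambda_t$ therefore lies in $[0,C]$. By 4-P1, every $k_t$ with $t<h$ lies in $[0,C/\theta]$. It follows that each of the following is bounded when $t$ is fixed and $h>t$ varies:

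- $y^h_t$ and $v^h_t$ (including $v_0^h$), because they are non-negative, $\tilde v_t,\tilde y_t\gg0$, and the two values of $k_t$ are $\pi^{t+1}\tilde v_t'y^h_t$ and $\pi^{t+1}\tilde y_t'v^h_t$;
- $x^h_t$ and $u^h_t$, because $0\le x^h_t\le y^h_{t-1}$ and $0\le u^h_t\le v^h_{t-1}$;
- $\mu^h_t$ and $\nu^h_t$, because $\pi^t(\nu_t-\mu_t)=\lambda_t-k_{t-1}+k_t$ for each mixed pair.

*(b) The limit.* A diagonal argument gives a sequence of horizons along which every component of $(p^h,d^h)$ converges. Call the limit $(\hat p,\hat d)$. Since $E_t$ and $D_t$ are closed, $\hat p$ is P-feasible and $\hat d$ is D-feasible.

Fix $r$. For $h\ge r$, inequality (6.1) remains true with $L_r$ in place of $L_h$, because losses are non-negative. Moreover, $L_r$ is a continuous function of finitely many components. Letting $h\to\infty$ along the chosen horizons, and then $r\to\infty$, gives
$$L(\hat p,\tilde d)+L(\tilde p,\hat d)\le W(\tilde d)-U(\tilde p).$$
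By (4.2), this says that $U(\hat p)$ and $W(\hat d)$ are finite and that $W(\hat d)\le U(\hat p)$. On the other hand, 3-P1 gives $U(p)\le W(d)$ for every feasible pair. Hence
$$\max U=U(\hat p)=W(\hat d)=\min W=:\hat\varphi ,$$
which proves P1.

*(c) Optimal solutions.* Let $p$ be P-feasible. By 4-P2, $U_h(p)$ tends to $U(p)$. If $U(p)<\hat\varphi$, possibly with $U(p)=-\infty$, then $U_h(\hat p)$ eventually exceeds $U_h(p)$ by a fixed positive amount, so $p$ is not optimal. If $U(p)=\hat\varphi$, then a $\bar p$ as in 1-D2 would have $U(\bar p)\ge\hat\varphi+\epsilon$, which is impossible.

Thus $p$ is optimal exactly when $U(p)=\hat\varphi$. Reversing the inequalities shows that a D-feasible $d$ is optimal exactly when $W(d)=\hat\varphi$. In particular, $\hat p$ and $\hat d$ are optimal, which proves P2.

Finally, $U(p)\le\hat\varphi\le W(d)$ for every feasible pair. So $p$ and $d$ are both optimal exactly when $W_h(d)-U_h(p)\to0$, and P3 follows from 3-P2. ∎

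**Corollary:** Under A1 to A4, the conclusions of the theorem hold whenever there are feasible $\tilde p$ and $\tilde d$, bounded or not, which satisfy (4.1) for some $\theta\in\,]0,1[$ and whose values $U_h(\tilde p)$ and $W_h(\tilde d)$ have finite limits. In that case the finite horizon values $\varphi_h$ tend to $\hat\varphi$.

**Proof:** No other property of $\tilde p$ and $\tilde d$ was used after (4.1). The last statement follows from $U_h(\hat p)\le\varphi_h\le W_h(\hat d)$. ∎

*Note (comparison with the original proof):* The proof in [2] first mixes each feasible path with the regular one in geometrically varying proportions. This yields bounds in a weighted $\ell_1$-space for a whole family of perturbed programs. Weak\* compactness then shows that a perturbation set is closed, and points are separated from a convex set in that infinite dimensional space. The separating functionals are translated into dual solutions. Dual attainment requires dual versions of the bounds and of the closedness argument.

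Here all these steps are replaced by the finite dimensional multiplier rule and two inequalities. The first, $\theta k_{t-1}\le\lambda_t$, bounds the terminal value by a multiple of the next term of the loss series, so no tail estimates are needed. The second, (6.1), gives compactness for quantities and prices at once, and its limit is the absence of a duality gap. The weighted norm bounds of Section 4 of [2] and the approximation schemes of its Section 6 are not part of the main theorem, and are not reproved here.

*Note (earlier work):* The model, the theorem and the identity (3.2) are due to Evers [2]. So are the passage to a proportional slack, as in (4.1), and the use of a regular solution of one program to bound solutions of the other. He later treated boundedness, existence and optimality conditions in an axiomatic setting [3].

Measuring a path by its losses at fixed prices is a standard device of growth theory; see Gale [4] and especially Brock [1], who obtains an optimal path by minimizing the total loss. Limits of finite horizon solutions are also classical. Grinold [5, 6] studies them for linearly constrained and for convex programs, and in [6] needs more restrictive conditions for the characterization of optimality than for convergence. Romeijn, Smith and Bean [9] prove attainment and equality of values for infinite linear programs, with a transversality condition as a hypothesis. Weitzman [10], under different axioms, supports a given optimal path by prices built inductively from the value functions. The present proof needs neither that induction nor a prior existence theorem. The descriptions of [3], [5], [6] and [9] rest on their published abstracts.

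The contribution of this paper is the combination of 4-P1 with the mixed comparison (6.1), which lets these familiar devices prove the entire theorem in one limit argument.

## LIST OF SYMBOLS

*Vectors:*

- $R^m_+$: the vectors of $R^m$ with non-negative components
- $x\le y$: inequality in every component
- $x\gg0$: every component of $x$ is positive
- $x'y$: the scalar product
- $e$: the vector $(1,\dots,1)$

*Solutions:*

- $p,\ d$: primal and dual solutions (1-D1, 2-D2)
- $\tilde p,\ \tilde d$: the fixed regular solutions (Section 4)
- $p^h,\ d^h$: nearly optimal solutions for horizon $h$ (5-P2)
- $\hat p,\ \hat d$: their limits along a subsequence (Section 6)

*Values:*

- $U_h,\ W_h$: primal and dual values over $h$ periods, with limits $U,\ W$
- $k_t,\ \lambda_t$: present value of the stock, and value loss (3-D1)
- $L_h$: total loss over $h$ periods, with limit $L$
- $\varphi_h,\ \hat\varphi$: optimal values for horizon $h$ and for the infinite horizon
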